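# How Long Does a Large Mahjong Hand Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yan measured a Mahjong hand by its deficiency and gave a recursion for the best chance of completing it within $k$ tile changes. We ask how large $k$ must be before this chance becomes substantial. We study the single-player game with a random deal, $m$ melds, $s$ colours of $n$ ranks, and four copies of each tile. If $m\to\infty$, $sn\ge 2m$ and $n\ge \ln m\,(\ln\ln m)^2$, then the chance jumps from near 0 to near 1 when the fraction of tiles left in the wall is
$$(1+o(1))\Big(\frac{2}{3\ln\ln m}\Big)^{1/3}.$$
The bound holds for every policy and is attained by an explicit one. Under the same assumptions, we also find the threshold for reaching any deficiency $d=o(m)$.

## 1. Introduction

Mahjong has become a standard challenge for game-playing programs, and strong agents have been built by search [5] and by reinforcement learning [6]. Much less has been proved about the game. Li and Yan [7] formalised two basic notions. The *deficiency* of a hand is the number of tile changes it needs if the player may choose the incoming tiles. Its *step $k$ value* is the best chance of completing it within $k$ changes if the tiles arrive at random. In this paper we ask how many random tile changes optimal play needs in order to remove the deficiency.

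For a hand of 14 tiles the answer is a finite table. To find the law behind such tables, we let the game grow:

- there are $s$ colours, each with ranks $1,\dots,n$, and a pair (colour, rank) is called a *kind*;
- each kind has four identical tiles, so there are $N=4sn$ tiles;
- a hand has $h=3m+2\le N$ tiles.

The game of [7] has $(s,n,m)=(3,9,4)$.

**Definition 1.** A *meld* is a *pong* (three tiles of one kind) or a *chow* (three tiles of one colour with consecutive ranks). A hand is *complete* if it splits into $m$ melds and an *eye* (two tiles of one kind). Its *deficiency* is the least number of tiles that must be replaced to make it complete.

Suppose the agent wants to reach deficiency at most $d$, where $d=0$ means winning. Throughout the paper we write
$$R=\frac{m}{d+1},\qquad \theta=\Big(\frac{2}{3\ln\ln R}\Big)^{1/3}.$$
We show that the best policy reaches this goal with $(1+o(1))\theta N$ tiles still undrawn, provided that $R\to\infty$, $sn\ge2m$ and $n\ge\ln R\,(\ln\ln R)^2$. The condition $sn\ge 2m$ holds whenever there are enough tiles to deal four hands. We also show that some lower bound on $n$ is necessary.

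Section 2 fixes the model, and Section 3 describes the tiles that can improve a hand. Section 4 proves the bound for all policies, and Section 5 constructs a policy that attains it. Section 6 discusses earlier work and open problems. Two probability estimates are proved in the appendices.

## 2. Hands, walls and policies

The tiles are shuffled uniformly. The first $h$ form the initial hand and the others form the *wall*. In a *tile change*, the agent discards a tile and draws the next tile of the wall. Discarded tiles never return, and there are no opponents. Her *knowledge base* $\omega$ gives the number $\omega(t)$ of tiles of kind $t$ in the wall. For a set $A$ of kinds, put $\omega(A)=\sum_{t\in A}\omega(t)$.

**Definition 2.** A *policy* chooses each discard from the history so far, possibly at random. The *step $k$ value* $\mathsf{val}_k(T,\omega)$ is the maximum, over policies, of the probability of completing the hand $T$ within $k$ tile changes. For a given policy, $L_d$ is the size of the wall when the hand first has deficiency at most $d$. If this never happens, $L_d=0$.

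**Example 1.** Let $sn\ge 2m$ and $m\to\infty$. When two thirds of the tiles have been drawn, about $16/27$ of the kinds have appeared at least three times. An agent who knew the order of the wall could therefore win with about $N/3$ tiles left.

An agent who fixes her final hand in advance does far worse. She needs at least $3m/4$ prescribed kinds. When a fraction $x$ of the tiles is left, each kind is still unseen with probability about $x^4$. So she typically finishes with only $O(m^{-1/4}N)$ tiles left.

It is convenient to play in continuous time, as is often done for coupon collecting [4]. Give the $N$ tiles independent exponential drawing times of mean 1. The agent starts with no tiles. From the $h$-th draw on, each draw gives her a hand of $h$ tiles, whose deficiency is tested, and she then discards at once. She thus holds at most $3m+1$ tiles between draws.

At time $\tau$, the tiles are in the wall independently, each with probability
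$$x=e^{-\tau}.$$
The sorted drawing times are independent of the order of the tiles. Hence a policy that consults the clock is a randomised policy for the original game.

Unless stated otherwise, limits are taken as $R\to\infty$. They are uniform in $s,n,m,d$ and the policy. Implied constants may depend on the fixed parameters $\varepsilon$ and $\eta$. Note that $m\ge R$.

## 3. Useful tiles of a hand

**Definition 3.** For a multiset $H$ of tiles, let $\nu(H)$ be the largest number of disjoint melds in $H$. The *waste* of $H$ is $|H|-3\nu(H)$. A kind $t$ is *useful* for $H$ if $\nu(H+t)=\nu(H)+1$.

**Definition 4.** An *interval* is a nonempty set of kinds of one colour with consecutive ranks. It is *held* if each of its kinds occurs in $H$, and *thick* if each occurs at least twice. A *run* is a maximal held interval. A kind is *thin* if it occurs exactly once.

A *track* of an interval $J$ is obtained by cutting $J$ into at most four subintervals and taking one residue class of ranks modulo 3 from each. The class may depend on the subinterval.

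An interval of length $\ell$ has $O(\ell^3)$ tracks, each of size at most $\ell/3+4$.

**Example 2.** In one colour, $(23456)$ has waste 2, and its useful ranks $1,4,7$ lie in one residue class. The multiset $(334455666778)$ has waste 3, and each of $2,3,5,6,7,8,9$ is useful.

The aim of this section is to show that, in a run of small waste, the second behaviour is essentially confined to a few thick intervals.

**Proposition 1.** *If $H$ has waste $w$, then its useful kinds can be covered by at most $w/2$ tracks of runs of $H$, at most $2w$ thick intervals, and at most $6w$ further kinds.*

Every meld lies in one run, so waste is additive over runs. For the moment, let $H$ consist of a single run with waste $w\ge2$, and identify kinds with ranks.

For each useful rank $t$ in the run, fix a splitting $\pi_t$ of $H+t$ into melds and a remainder $\rho_t$ of $w-2$ tiles. Superscripts denote restriction: for example, $\rho_t^{<p}$ consists of the tiles of $\rho_t$ with rank less than $p$. Define the *type* of $t$ as
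$$i(t)=|\rho_t^{<t}|\in\{0,\dots,w-2\}.$$

Suppose $p<t$ is thin. At most one meld of $\pi_t$ contains $p$. Therefore $H^{<p}$ splits into melds, $\rho_t^{<p}$, and a *left tail*, which is one of
$$\varnothing,\qquad (p-1),\qquad (p-2,\,p-1).$$
Symmetrically, if $p>t$ is thin, then $H^{>p}$ splits into melds, $\rho_t^{>p}$, and a *right tail*.

**Lemma 1.** *If $t'<p<t$ lie in the run, $t'$ and $t$ are useful, and $p$ is thin, then*
$$i(t')\le|\rho_{t'}^{\le p}|\le|\rho_t^{<p}|\le i(t).$$

*Proof.* The outer inequalities are immediate. For the middle one, split $H^{<p}$ according to $\pi_t$ and $H^{>p}$ according to $\pi_{t'}$. The two tails and the tile $p$ are single tiles of consecutive ranks, so together they have waste at most 2. Hence
$$w\le|\rho_t^{<p}|+|\rho_{t'}^{>p}|+2=|\rho_t^{<p}|+w-|\rho_{t'}^{\le p}|.\qquad\square$$

**Lemma 2.** *If $2\le w\le5$, then the useful ranks in the run can be covered by one track, at most $2(w-1)$ thick intervals, and at most $4(w-1)$ further ranks.*

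*Proof.* Fix a type $i$ that occurs, and let $t^-$ and $t^+$ be the least and greatest useful ranks of that type. If no thin rank lies strictly between them, put $G_i=\varnothing$. Otherwise, let $p\le q$ be the first and last such thin ranks, and let $G_i$ be the set of all useful ranks strictly between $p$ and $q$. In both cases, the ranks of type $i$ outside $G_i$ are covered by at most two thick intervals and four further ranks.

Let $t\in G_i$. Lemma 1, applied to $t^-<p<t$ and to $t<q<t^+$, gives
$$i\le|\rho_t^{<p}|\le i(t)\le|\rho_t^{\le q}|\le i.$$
So $t$ has type $i$. Moreover, $\rho_t$ has exactly $i$ tiles below $p$, none in $[p,q]$, and $w-2-i$ above $q$.

The size of the left tail at $p$ is congruent to $|H^{<p}|-i$ modulo 3. This tail is therefore the same for all $t\in G_i$. The ranks in any meld sum to a multiple of 3, so the rank sum of $\rho_t^{<p}$ modulo 3 is also the same for all $t\in G_i$. The same argument applies to $\rho_t^{>q}$. Since
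$$t\equiv\textstyle\sum\rho_t-\sum H\pmod 3,$$
the set $G_i$ lies in one residue class.

The sets $G_i$ are disjoint, and each consists of all useful ranks in some interval, so they do not interleave. There are at most $w-1\le4$ of them. One track therefore covers their union. $\square$

*Proof of Proposition 1.* A kind that occurs in $H$ is useful if and only if it is useful for the tiles of its own run. A run of waste at most 1 contains no useful kind. For a run of waste between 2 and 5, use Lemma 2. Cover a run of waste at least 6 by its three residue classes. In total this takes at most $w/2$ tracks, $2w$ thick intervals and $4w$ further kinds.

Now let $t$ be absent from $H$. If all runs adjacent to $t$ have waste 0, then all their tiles are already in melds, and one more tile cannot give one more meld. So an absent useful kind is adjacent to a run of positive waste. There are at most $2w$ such kinds. $\square$

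## 4. Deficiency under an arbitrary policy

### 4.1 The general bound

Our first theorem needs no assumption on the colours.

**Theorem 1.** *Fix $\varepsilon>0$ and let $R\to\infty$. For every policy,*
$$\Pr\big(L_d\ge(1+\varepsilon)\theta N\big)=o(\theta).$$

The following informal calculation explains the constant. Suppose the waste is $me^{-u}$. A kind is unseen with probability $x^4$, so the agent can hope to place this waste in runs of length about $u/x^4$. At the price of two wasted tiles, such a run waits on a third of its ranks, that is, on about $4u/(3x^3)$ tiles of the wall. Each success lowers the waste by 3. This suggests $du/d\tau=2u/x^3$, and hence $\ln u\approx 2/(3x^3)$. The goal is reached when $u\approx\ln R$.

For the proof, put $\eta=\min(\varepsilon/2,1/2)$, and let the policy continue arbitrarily after reaching its goal. Let $H_\tau$ be the tiles held at time $\tau$, after any discard, and let $\omega_\tau$ be the knowledge base. Define
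$$D_\tau=h-3\nu(H_\tau),\qquad U_\tau=\sum_{t\text{ useful for }H_\tau}\omega_\tau(t).$$
The waste of $H_\tau$ is at most $D_\tau$. The process $D$ starts at $h$ and moves in multiples of 3. It can decrease only when a useful tile is drawn, and then only by 3. Useful draws occur at rate $U_\tau$.

With $x=e^{-\tau}$, put $\mu_1=\frac34(1-\eta)x^3$ and $\mu_2=x^2/8$, and define
$$Z_\tau=\sum_{J\text{ held}}\ \sum_{A\text{ track of }J}(1+\mu_1)^{\omega_\tau(A)}+\sum_{J\text{ thick}}(1+\mu_2)^{\omega_\tau(J)}.$$
The next lemma says that no policy can arrange for many of these sets to have many tiles in the wall. The bound involves the size of the hand but not that of the wall.

**Lemma 3.** *For every policy and every $\tau\ge0$, we have $\mathbb E Z_\tau=O(mx^{-25})$.*

*Proof.* See Appendix A. $\square$

*Proof of Theorem 1.* Suppose that at most $K$ numbers $v_j$ satisfy $\sum_j(1+\mu)^{v_j}\le Z$. Jensen's inequality, the monotonicity of $K\ln(1+Z/K)$ in $K$, and $\ln(1+\mu)\ge\mu/(1+\mu)$ give
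$$\sum_j v_j\le(1+1/\mu)\,K\ln(1+Z/K).$$
Apply this to the tracks and to the thick intervals in Proposition 1, omitting repetitions. Dropping the subscript $\tau$, we get
$$U\le\Big(1+\frac1{\mu_1}\Big)\frac D2\ln\Big(1+\frac{2Z}D\Big)+\Big(1+\frac1{\mu_2}\Big)2D\ln\Big(1+\frac Z{2D}\Big)+24D.$$
Put $M=m\ln R$. For large $R$ we have $\ln(M/D)\ge1$, and so
$$\ln(1+2Z/D)\le\ln(M/D)+\ln(1+2Z/M)\le(1+2Z/M)\ln(M/D).$$
Consequently,
$$U\le D\ln\frac MD\,\Big(1+\frac{2Z}M\Big)\Big(\frac2{3(1-\eta)x^3}+\frac{43}{x^2}\Big).\tag{1}$$

We measure progress by $F(D)=\ln\ln(M/D)$. Put $\Delta(D)=F(D-3)-F(D)$ if $D>m/\sqrt R$, and $\Delta(D)=0$ otherwise. Since $m/\sqrt R\ge\sqrt m$, the mean value theorem gives
$$0\le\Delta(D)\le\frac{3+o(1)}{D\ln(M/D)},\qquad \max\Delta=O(m^{-1/2}).\tag{2}$$

Let $\tau_*$ be the time at which $x=(1+\eta)\theta$. Let $Y$ be the sum of $\Delta(D_{\tau-})$ over all useful draws at times $\tau\le\tau_*$. Its compensator is
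$$\Lambda=\int_0^{\tau_*}U_\tau\,\Delta(D_\tau)\,d\tau.$$
Multiply (1) by the first bound in (2) and integrate, using $\int_0^{\tau_*}x^{-3}d\tau\le\frac13((1+\eta)\theta)^{-3}$. This gives
$$\Lambda\le(\kappa+o(1))\ln\ln R+\Lambda',\qquad\kappa=\frac1{(1-\eta)(1+\eta)^3}<1,$$
where $\Lambda'\ge0$ collects the terms containing $Z/M$. By Lemma 3,
$$\mathbb E\Lambda'=O(\theta^{-28}/\ln R)=o(\theta).$$
The variance formula for a compensated jump process gives
$$\mathbb E(Y-\Lambda)^2=\mathbb E\int_0^{\tau_*}U_\tau\Delta(D_\tau)^2d\tau\le\max\Delta\cdot\mathbb E\Lambda=o(\theta).$$
By Markov's inequality, both $\Lambda'\le1$ and $|Y-\Lambda|\le1$ hold with probability $1-o(\theta)$. In that case
$$Y\le(\kappa+o(1))\ln\ln R.\tag{3}$$

Suppose that some draw up to time $\tau_*$ produces a hand of deficiency at most $d$. Such a hand contains $m-d$ disjoint melds. Just before that draw, therefore,
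$$D\le3d+5\le5m/R\le m/\sqrt R.$$
So every integer in $(m/\sqrt R,h]$ that is congruent to 2 modulo 3 was the value of $D$ just before some useful draw. Telescoping gives
$$Y\ge F(m/\sqrt R)-F(h)=(1-o(1))\ln\ln R,$$
which contradicts (3).

Thus the goal is reached by time $\tau_*$ with probability $o(\theta)$. The size of the wall at that time is binomial with mean $(1+\eta)\theta N$. It is at least $(1+\varepsilon)\theta N$ with probability $O(1/(\theta N))=o(\theta)$, and the theorem follows. $\square$

### 4.2 Short colours

If the colours are too short to contain long runs, the agent is slower still.

**Proposition 2.** *Let $m\to\infty$ and $n=o(\ln m)$. For every policy, $\Pr\big(L_0\ge m^{-1/(7n)}N\big)\to0$.*

*Proof.* A useful kind belongs to a colour in which the held tiles have waste at least 2. Hence $U\le2nD$, and the running minimum of $D$ drops from $j$ to $j-3$ at rate at most $2nj$.

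Before a win, this minimum must reach 5. The winning time therefore stochastically dominates a sum of independent exponential variables with rates $2nj$, for $j=8,11,\dots,h$. This sum has mean $(\ln m+O(1))/(6n)$ and variance $O(n^{-2})$. It exceeds $2\ln m/(13n)$ with probability $1-o(1)$. At that time the wall has expected size $m^{-2/(13n)}N$, and Markov's inequality finishes the proof. $\square$

If $n\le\ln m/\ln\ln m$, then $m^{-1/(7n)}=o(\theta)$. So for $d=0$ the assumption on $n$ in the next section is best possible up to a power of $\ln\ln m$.

## 5. Decision making

We now show that the bound of Theorem 1 can be attained.

**Theorem 2.** *Fix $\varepsilon>0$ and let $R\to\infty$, with $sn\ge2m$ and $n\ge\ln R\,(\ln\ln R)^2$. There is a policy for which*
$$\Pr\big(L_d\ge(1-\varepsilon)\theta N\big)\to1.$$

### 5.1 Gates and slack

**Definition 5.** A *gate* consists of one tile of each rank $r+1,\dots,r+3j+2$ in one colour. Its *waits* are the kinds with ranks $r+3,r+6,\dots,r+3j$.

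There are two ways to dispose of a gate.

- A *hit* adds a wait $r+3i$. The tiles then form the sequences $r+1,\dots,r+3i$ and $r+3i,\dots,r+3j+2$, which split into $j+1$ chows.
- A *trim* gives up the last two tiles and leaves $j$ chows.

The agent reserves places in her hand for the following purposes:

- two places for the eye, filled by the first two copies of a designated kind;
- three places for each finished meld;
- three places for each unfinished pong, filled by the first three copies of its kind;
- $\ell$ places for each gate of length $\ell$;
- $\ell$ places for each *open window* of length $\ell$.

A window is a designated interval. While it is open, the agent keeps the first copy drawn of each of its kinds. It is *full* once all its kinds have been drawn.

**Definition 6.** The *slack* $S$ is $3m+1$ minus the number of reserved places.

If $S\ge0$, a hand of $3m+2$ tiles contains a tile with no reserved place, and the agent discards such a tile. A hit lowers $S$ by 1, and a trim raises it by 2.

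The policy keeps more gates than there are missing melds. Once the slack is used up, every two hits force one trim. The number of gates then falls $3/2$ times as fast as it would by hits alone. As the gates become fewer, the agent moves on to longer ones, which she has been collecting in the meantime.

### 5.2 The procedure

Fix $0<\eta\le1/10$ and put $a=\theta^{1/8}$, so that $a\to0$. For $i\ge1$ let $u_i=(1+\eta)^{i-1}/a$, and let $I$ be the first index with $u_I\ge\frac12\ln R$. Stage $i$ will start at time $\tau_i=-\ln x_i$, where
$$x_0=a^4,\qquad x_1=e^{-a}x_0,\qquad x_{i+1}^{-3}=x_i^{-3}+\frac{3\eta}{2(1-5\eta)}\quad(1\le i<I).$$

For $0\le i\le I$, *generation* $i$ consists of $W_i$ windows of length $\ell_i$, of which $K_i$ will become gates. In the table, each length is rounded up to the next integer congruent to 2 modulo 3.

| | $K_i$ | $W_i$ | $\ell_i$ |
|---|---|---|---|
| $i=0$ | $\lceil a^7m\rceil$ | $K_0+\lceil a^8K_0\rceil$ | $a^{-6}$ |
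| $i\ge1$ | $\lceil me^{-u_i}\rceil$ | $\lceil me^{-2\eta u_i}\rceil$ | $(1-3\eta)u_ix_i^{-4}$ |

We record some estimates, all uniform in $i$. Since $I=(1+o(1))\ln\ln R/\ln(1+\eta)$ and $x_1^{-3}=O(\theta^{-3/2})$, we have
$$x_I^3=(1+o(1))\,(1-5\eta)\frac{\ln(1+\eta)}\eta\,\theta^3.\tag{4}$$
In particular, $x_i\ge\theta/2$ for large $R$. Also $\tau_{i+1}-\tau_i=o(1)$. As $u_I\le\frac23\ln R$,
$$m\ge K_0\ge K_1\ge\dots\ge K_I\ge mR^{-2/3}\ge m^{1/3}.\tag{5}$$
For $i\ge1$ we have $\ell_i=O(u_i\theta^{-4})=O(u_i^{33})$, and therefore
$$W_i\ell_i\le me^{-\eta u_i}.\tag{6}$$

Since $W_0\ell_0=O(am)$, the total length $B$ of all windows is $o(m)$. Each window has length $O(\ln R\,(\ln\ln R)^{4/3})$, which is at most $n/2$. We can thus place the windows disjointly, filling at least half of a colour before moving to the next.

Put $Q=\lfloor(3m-1-B)/3\rfloor$. Because $sn\ge2m$, we can choose $Q$ kinds for pongs and one more kind for the eye, all outside the windows. At time 0 the agent reserves places for the eye, these pongs and all the windows. Then $0\le S\le2$.

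Fix an integer $g$ with $\eta(1+\eta)^g\ge2$. Generation $i$ is *closed* at time $\tau_{\max(i-g,0)}$. At that time its first $K_i$ full windows, in a fixed order, become gates, and its other windows are abandoned. A gate of generation $i$ is *weak* if, at time $\tau_i$, the wall contains fewer than
$$\lambda_i=\tfrac43(1-\eta)x_i\ell_i$$
copies of its waits in total.

**Stage $i$** runs as follows.

1. At time $\tau_i$, close the generations that are due. If $i=0$, also abandon all unfinished pongs.
2. Trim the weak gates of generation $i$. The other gates of this generation become *active*.
3. Whenever a wait of an active gate is drawn, perform the hit. If this makes $S=-1$ and another active gate exists, trim one before discarding.
4. If $i<I$, stop once at most $K_{i+1}/8$ active gates remain. Trim them and wait until $\tau_{i+1}$. If $i=I$, stop once at most $d$ active gates remain.

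Waits of gates that are not yet active get no reserved place. Open windows continue to be filled at all times.

**Lemma 4.** *With probability $1-o(1)$, all of the following hold.*

1. *At time $\tau_0$ the eye has been drawn, and at most $a^{15/2}m$ pongs are unfinished.*
2. *Every generation $i$ has at least $K_i$ full windows when it is closed.*
3. *Every generation $i$ has at most $K_i/10$ weak gates.*

*Proof.* See Appendix B. $\square$

The agent *gives up*, and plays arbitrarily, if one of these assertions turns out to be false or a stage $i<I$ has not stopped by time $\tau_{i+1}$.

### 5.3 The length of a stage

**Lemma 5.** *For large $R$, unless the agent has given up, step 3 of stage $i$ begins with at least $0.9K_i$ active gates and with $0\le S\le K_i/2$. When it stops, $S\le1$.*

*Proof.* By (6), step 1 of stage 0 raises the slack by at most
$$3a^{15/2}m+\ell_0\lceil a^8K_0\rceil+gme^{-\eta/a}=o(K_0).$$
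For $i\ge1$, step 1 closes only generation $i+g$, if it exists. This raises the slack by at most $me^{-\eta u_{i+g}}\le me^{-2u_i}=o(K_i)$. Step 2 raises it by at most $K_i/5$ and leaves at least $0.9K_i$ active gates.

Assume that $S\le2+K_i/4$ before stage $i$, which is true for $i=0$. Then step 3 begins with $S\le(0.45+o(1))K_i\le K_i/2$. Each hit removes one gate and one unit of slack until $S=0$, and at that point at least $0.4K_i$ gates are active. By (5) and $d<m/R$, the stage has not yet stopped. From then on $S\le1$.

If $i<I$, another active gate is always available in step 3, so $S\ge0$ at every discard. The trims in step 4 leave $S\le1+K_{i+1}/4$, which continues the induction. $\square$

*Proof of Theorem 2.* Condition on the history up to time $\tau_i$, and suppose the agent has not given up. An active gate is hit as soon as one of its waits is drawn. So it has at least $\lambda_i$ waiting tiles in the wall for as long as it is active. With $z$ active gates, hits occur at rate at least $\lambda_iz$.

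The successive values of $z$ are determined by the initial number of active gates and the initial slack. While slack remains, $z$ falls by 1 at each hit. By Lemma 5, these values contribute $O(1)$ to $\sum1/z$. Afterwards $z$ falls alternately by 2 and by 1, so it takes two of every three consecutive values. The length of the stage is stochastically dominated by a sum of independent exponential variables with the corresponding rates $\lambda_iz$.

For $i<I$, this sum has variance $O(1/(\lambda_i^2K_{i+1}))$. By Chebyshev's inequality and (5), with probability $1-O(m^{-1/3})$ the stage lasts at most
$$\frac{\frac23\ln(K_i/K_{i+1})+O(1)}{\lambda_i}.\tag{7}$$

For $i=0$ we have $\ln(K_0/K_1)\le1/a$ and $\lambda_0\ge a^{-2}$. So (7) is less than $a=\tau_1-\tau_0$.

For $1\le i<I$ we have $\ln(K_i/K_{i+1})=\eta u_i+o(1)$ and $\lambda_i\ge\frac43(1-4\eta)u_ix_i^{-3}$. So (7) is at most
$$(1+o(1))\frac{\eta x_i^3}{2(1-4\eta)}.$$
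For large $R$ this is less than
$$\tau_{i+1}-\tau_i=\frac13\ln\Big(1+\frac{3\eta x_i^3}{2(1-5\eta)}\Big)=(1+o(1))\frac{\eta x_i^3}{2(1-5\eta)}.$$
Since $I=O(\ln\ln R)$, a union bound and Lemma 4 show that, with probability $1-o(1)$, the agent never gives up.

The expected length of stage $I$ is at most
$$\frac1{\lambda_I}\sum_{z=d+1}^{K_I}\frac1z\le\frac{1+\ln R}{\lambda_I}=O(\theta^3).$$
Hence, with probability $1-o(1)$, it stops by time $\tau_I+a$.

During this stage no window is open and all gates are active. Let $z$ be the number of gates, and let $\nu_0$ be the number of finished melds there would be if all gates were trimmed. The definition of slack gives
$$3(m-\nu_0)=2z+S+1.$$
If a hit makes $S=-1$ and leaves no gate, the hand is therefore complete and no discard is needed. In every case, when the stage stops we have $z\le d$ and $-1\le S\le1$, so
$$0\le m-\nu_0\le\lfloor(2z+2)/3\rfloor\le z.$$
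Adding one wait to each of $m-\nu_0$ gates and trimming the others would give a complete hand. Thus the hand has deficiency at most $d$.

With probability $1-o(1)$, the deal is over before $\tau_0$, and the wall at time $\tau_I+a$ has $(1+o(1))x_IN$ tiles. By (4), this is at least $(1-\varepsilon)\theta N$ if $\eta$ is chosen small enough. $\square$

The two theorems together answer our question.

**Corollary 1.** *Let $R\to\infty$, with $sn\ge2m$ and $n\ge\ln R\,(\ln\ln R)^2$. The maximum of $\mathbb EL_d$ over all policies is $(1+o(1))\theta N$.*

*If moreover $d=0$, $0<\varepsilon<1$ is fixed, and $T$ is the randomly dealt hand with knowledge base $\omega$, then in probability*
$$\mathsf{val}_k(T,\omega)\to\begin{cases}0&\text{if } k\le N-h-(1+\varepsilon)\theta N,\\[2pt] 1&\text{if } k\ge N-h-(1-\varepsilon)\theta N.\end{cases}$$

*Proof.* The first claim follows from Theorems 1 and 2, since $0\le L_d\le N$. For $k<N-h$, the mean of $\mathsf{val}_k(T,\omega)$ is the maximum of $\Pr(L_0\ge N-h-k)$ over all policies. The second claim follows because $\mathsf{val}_k$ lies in $[0,1]$ and is nondecreasing in $k$. $\square$

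## 6. Conclusions and Future Work

For large hands, with enough tiles and sufficiently long colours, we have found the threshold of the step $k$ value and a policy that attains it. The result is asymptotic, and it gives no numerical information about the 14-tile game.

The deficiency, the knowledge base and the step $k$ value are due to Li and Yan [7]. Yan, Li and Li [9] gave a faster deficiency algorithm that takes the knowledge base into account. Kurita and Hoki [5] and Chen, Lai and Lai [1] treat play at the standard size computationally, through Markov decision processes. We know of no earlier asymptotic bound on the length of optimal play.

The closest combinatorial work concerns hands that are one tile from completion. Cheng, Li and Li [2] enumerated their waits in one colour of nine ranks. Xue and Zhong [8] classified the hands that wait on every rank in the game with $3j$ ranks and $j+1$ melds. They use the familiar rank sum modulo 3, which we use in Lemma 2, and their tile-moving results describe the useful ranks of a multiset of waste 2. Proposition 1 deals with arbitrary waste.

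Our gates are long versions of the three-sided wait $(23456)$, which is well known to players. The logarithmic length of the longest runs in a random sequence, which guides our choice of $\ell_i$, is classical [3].

Three questions remain open here. First, with nine ranks and many colours, Proposition 2 shows that the fraction of tiles left is polynomially small in $m$, but we do not know the exponent. Second, we do not know whether the one-step discard heuristic of [7] comes close to the threshold. Third, one could allow the agent to rob tiles discarded by opponents.

## Appendix A. Proof of Lemma 3

Intervals of length 1 contribute $O(m)$ to $Z_\tau$. Let $J$ be an interval of length $\ell\ge2$. Call a draw a *start* of $J$ if, just before it, the agent holds exactly one kind of $J$, and the tile drawn is of another kind of $J$.

At any time, at most $\ell h$ intervals of length $\ell$ contain a held kind, and each has starts at rate at most $4\ell$. So the expected total number of starts in $[0,\tau]$, over all intervals of length $\ell$, is at most
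$$4\ell^2h\tau.\tag{8}$$

If $J$ is held at time $\tau$, it has a start at some time $\sigma\le\tau$. Just after that draw, $\ell-2$ kinds of $J$ are absent from the hand. Each of them must have at least one copy drawn in $(\sigma,\tau]$, and at least two if $J$ is thick at time $\tau$. We can therefore bound each term of $Z_\tau$ by a sum over the starts of $J$, replacing the condition "held" or "thick" by this requirement. The requirement does not involve the agent's later discards.

Condition on the history up to a start $\sigma$, and put $y=e^{-(\tau-\sigma)}\ge x$. By the strong Markov property, the tiles then in the wall remain there until $\tau$ independently, each with probability $y$.

Consider a kind with $j\le4$ copies in the wall at time $\sigma$, of which $X$ remain at time $\tau$. For $\mu\ge0$ and $q\in\{1,2\}$,
$$\mathbb E\big[(1+\mu)^X\,\mathbf 1_{j-X\ge q}\big]\le(1+y\mu)^j\,\Pr(j-X\ge q)\le\exp\big(4y\mu-y^{5-q}\big).\tag{9}$$
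The first inequality holds because an increasing and a decreasing function of $X$ have nonpositive covariance. For the second, the probability is largest when $j=4$. In that case the event fails if $5-q$ specified copies all remain, so its probability is at most $1-y^{5-q}$.

For a track $A$ of $J$, apply (9) to the $\ell-2$ absent kinds with $q=1$, taking $\mu=\mu_1$ on $A$ and $\mu=0$ elsewhere. The other two kinds contribute a bounded factor. Since $|A|\le\ell/3+4$ and $\frac43y\mu_1\le(1-\eta)y^4$, the conditional expectation is
$$O\big(\exp(4y\mu_1|A|-\ell y^4)\big)=O\big(e^{-\eta x^4\ell}\big).$$
For the thick term, take $q=2$ and $\mu=\mu_2$. As $\eta\le1/2$, this gives
$$O\big(\exp(\ell yx^2/2-\ell y^3)\big)=O\big(e^{-\eta x^4\ell}\big).$$

There are $O(\ell^3)$ tracks of $J$. Combining these bounds with (8) and $\tau\le1/x$, we obtain
$$\mathbb EZ_\tau=O\Big(m+m\tau\sum_{\ell\ge2}\ell^5e^{-\eta x^4\ell}\Big)=O(mx^{-25}).\qquad\square$$

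## Appendix B. Proof of Lemma 4

All three assertions concern the drawing times alone, and different kinds have independent drawing times.

1. The eye is unfinished at time $\tau_0$ with probability $O(x_0^3)$. A pong is unfinished only if two of its copies are still in the wall, which has probability at most $6x_0^2=6a^8$. Since $Q\le m$, Markov's inequality gives the assertion with probability $1-O(a^{1/2})$.

2. The expected number of windows of generation 0 that are not full at time $\tau_0$ is at most $W_0\ell_0x_0^4=O(a^{10}K_0)$. It exceeds $a^8K_0$ with probability $O(a^2)$.

   For any $i$, put $y_i=x_{\max(i-g,0)}$. As $g$ is fixed and $\tau_{j+1}-\tau_j=o(1)$, we have $y_i=(1+o(1))x_i$. For $i\ge1$, a window of generation $i$ is full at its closing time with probability
   $$(1-y_i^4)^{\ell_i}=\exp\big(-(1-3\eta+o(1))u_i\big).$$
   The number of full windows is thus binomial, with mean at least $m\exp(-(1-\eta+o(1))u_i)\ge2K_i$. By Chebyshev's inequality, it is less than $K_i$ with probability $O(1/K_i)$.

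3. Condition on which windows of generation $i$ are full at the closing time. The kinds in the selected windows remain independent, each conditioned on having had a copy drawn by that time. For such a kind, the expected number of copies in the wall at time $\tau_i$ is
   $$\frac{4x_i(1-y_i^3)}{1-y_i^4}=(4+o(1))x_i.$$
   A gate has $(\ell_i-2)/3$ waits. Its number of waiting tiles therefore has mean $(\frac43+o(1))x_i\ell_i$, which tends to infinity uniformly in $i$, and variance at most four times the mean.

   So for large $R$ each gate is weak with probability at most $1/20$, independently of the others. More than $K_i/10$ gates are weak with probability $O(1/K_i)$.

By (5), the errors $O(1/K_i)$ sum to $O(m^{-1/3}\ln\ln R)=o(1)$. $\square$
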